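# A Short Convergence Proof for Single-Step On-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Jaakkola, Littman, and Szepesvári proved that SARSA(0) learns optimal values and optimal behavior when its learning policy is greedy in the limit with infinite exploration. We give a short, complete proof of this theorem, allowing random learning rates and unbounded rewards of finite variance as in the original. The main observation is that the cost of an exploratory action can be capped at a constant without losing the contraction property of the update. The noise then has bounded variance whatever the size of the estimates, so there is no need to show first that the estimates stay bounded. The only probabilistic limit theorem used is the convergence of $L^2$-bounded martingales. The same method covers persistent rank-based exploration.

**Keywords:** reinforcement learning, SARSA, on-policy, convergence, martingales

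## 1. Introduction

An on-policy reinforcement-learning (RL) algorithm learns from the actions it takes, including the exploratory ones. Its exploration therefore enters its value estimates, and a convergence proof has to account for this. The basic result is Theorem 1 of Singh et al. (2000): SARSA(0) (Rummery & Niranjan, 1994) converges to optimality if exploration never stops but becomes negligible in the limit.

The original proof treats SARSA(0) as a perturbation of Q-learning. It uses a stochastic-approximation lemma in which the variance of the noise may grow with the estimates, and refers to Jaakkola et al. (1994) and Szepesvári and Littman (1996) for the proof. Results of this type are usually proved with a rescaling argument that controls the size of the estimates (see also Tsitsiklis, 1994; Bertsekas & Tsitsiklis, 1996; and, for a supermartingale treatment, Liu, 2020). The perturbation also grows with the estimates. To show that it vanishes, the proof traps SARSA(0) between two auxiliary Q-learning processes and invokes the convergence of both.

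More direct arguments are known for Q-learning itself. Regehr and Ayoub (2021) treat deterministic rewards using the action-replay process and the Robbins–Monro theorem. Belomestny et al. (2026, Lemma 2) use the tails of a convergent martingale series, for a process assumed to be bounded. These results do not directly cover SARSA(0) with unbounded rewards.

The work closest to ours is that of Szepesvári and Littman (1996, 1999). They evaluate the random update at the fixed point and use its contraction property along each sample path, as does Wainwright (2019) for synchronous Q-learning. We borrow this idea, and our Lemma 1 is a relative of their result on perturbed contractions. Their route passes through an averaging lemma, an unperturbed case, and a rescaling lemma. We instead add the remaining noise to the iterate, as in the perturbed-state method (Kushner & Yin, 2003), and finish with a condensed form of the shrinking-box argument of Tsitsiklis (1994).

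In this paper, these devices are combined with one that we have not seen elsewhere: capping the cost of exploration (Equation 7). The resulting proof needs no preliminary boundedness argument, no rescaling, no comparison with Q-learning, and no stochastic-approximation theorem from the literature.

## 2. Markov Decision Problems

Consider a Markov decision process (MDP) with finite state set $S$, finite action set $A$, transition probabilities $P^a_{ss'}$, and discount factor $0\le\gamma<1$. Action $a$ in state $s$ yields a random reward $r(s,a)$ with mean $R(s,a)$. The optimal Q values satisfy

$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}P^a_{ss'}V^*(s'),\qquad V^*(s)=\max_b Q^*(s,b). \tag{1}$$

Call $a$ *optimal* in $s$ if $Q^*(s,a)=V^*(s)$. A stationary policy is optimal exactly when it uses only optimal actions (Puterman, 1994).

Throughout, $\|\cdot\|$ is the maximum norm, and "w.p.1" means with probability one. We use Doob's theorem that a martingale with bounded second moments converges w.p.1 to a finite limit (Williams, 1991, Chapter 12).

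### 2.1. The SARSA(0) Algorithm

Write $x_t=(s_t,a_t)$ for the state and action at timestep $t$, and $r_t$ for the reward. Starting from an arbitrary lookup table $Q_0$, SARSA(0) computes

$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\,[\,r_t+\gamma Q_t(s_{t+1},a_{t+1})\,],\qquad x\in S\times A, \tag{2}$$

where the learning rate $\alpha_t(x)$ is zero for $x\ne x_t$.

Let $\mathcal F_t$ be the $\sigma$-field of the history up to and including the choice of $a_t$ and $\alpha_t$. In particular, $Q_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the reward $r_t$ is distributed as $r(s_t,a_t)$, and $s_{t+1}$ has distribution $P^{a_t}_{s_t\,\cdot}$. The two need not be independent.

Let $\mathcal H_t$ be the history just before $a_{t+1}$ is drawn. It includes $r_t$ and $s_{t+1}$, and $\mathcal F_t\subseteq\mathcal H_t\subseteq\mathcal F_{t+1}$.

### 2.2. Learning Policies

A *learning policy* is a sequence of $\mathcal H_t$-measurable tables of action probabilities $\pi_t(a|s)$ with

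$$\Pr(a_{t+1}=a\mid\mathcal H_t)=\pi_t(a|s_{t+1}).$$

Since Equation 2 needs $a_{t+1}$, the latest estimate available to $\pi_t$ is $Q_t$. Following Singh et al. (2000), we consider two classes of learning policies.

For the first, define the *gap* of an action by

$$g_t(s,a)=\max_b Q_t(s,b)-Q_t(s,a).$$

A learning policy is *GLIE* (greedy in the limit with infinite exploration) if it keeps trying every action in every state that recurs, while the probability it assigns to non-greedy actions tends to zero w.p.1. Infinite exploration will enter only through the learning rates. Of greediness we need only the following consequence: w.p.1,

$$\sum_{a:\,g_t(s,a)>\delta}\pi_t(a|s)\longrightarrow0\qquad\text{for all } s\in S \text{ and all } \delta>0. \tag{3}$$

For the second class, let $m=|A|$ and fix probabilities $T(1)\ge\dots\ge T(m)$ that sum to one. A *ranking* $\rho$ gives a bijection $\rho(s,\cdot):A\to\{1,\dots,m\}$ for each state. It *sorts* $Q$ if $Q(s,a)>Q(s,b)$ implies $\rho(s,a)<\rho(s,b)$. Its *restricted policy* takes $a$ in $s$ with probability $T(\rho(s,a))$. A learning policy is *RRR* (restricted rank-based randomized) if $\pi_t$ is the restricted policy of an $\mathcal H_t$-measurable ranking $\rho_t$ that sorts $Q_t$.

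## 3. Results

Section 3.1 contains the whole proof of the main theorem. Section 3.2 applies the same lemma to RRR learning policies.

### 3.1. Convergence under GLIE Learning Policies

The following lemma concerns an error that is driven by two terms: a noise of bounded variance, and a term that contracts along every sample path.

**LEMMA 1** *Let $X$ be finite, let $0\le\gamma<1$, and suppose that*

$$\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)(\xi_t+d_t),\qquad x\in X.$$

*Then $\Delta_t\to0$ w.p.1, provided that the following hold w.p.1:*

1. *Each $\alpha_t(x)\in[0,1]$ is $\mathcal F_t$-measurable, $\sum_t\alpha_t(x)=\infty$, and $\sum_t\alpha_t^2(x)<\infty$.*
2. *$\xi_t$ is $\mathcal F_{t+1}$-measurable, $E\{\xi_t|\mathcal F_t\}=0$, and $E\{\xi_t^2|\mathcal F_t\}\le K$ for a constant $K$.*
3. *$|d_t|\le\gamma\|\Delta_t\|+e_t$, where $e_t\to0$.*

**Proof:** First, each series $\sum_t\alpha_t(x)\xi_t$ converges w.p.1. Indeed, for an integer $N$, keep its $t$th term only if $\sum_{k\le t}\alpha_k^2(x)\le N$. This event is in $\mathcal F_t$, so the resulting partial sums form a martingale with second moments at most $KN$, and they converge w.p.1. On almost every path, some $N$ keeps all the terms.

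The rest of the proof is deterministic. Fix a path on which these series converge and the hypotheses hold, and put

$$w_t(x)=\sum_{k\ge t}\alpha_k(x)\xi_k,\qquad Y_t=\Delta_t+w_t.$$

Since $w_t\to0$, it suffices to show that $Y_t\to0$. Because $w_{t+1}(x)=w_t(x)-\alpha_t(x)\xi_t$, the noise cancels:

$$Y_{t+1}(x)=(1-\alpha_t(x))Y_t(x)+\alpha_t(x)\,(d_t+w_t(x)). \tag{4}$$

By condition 3, $|d_t+w_t(x)|\le\gamma\|Y_t\|+e_t+2\|w_t\|$.

Given $\epsilon>0$, choose $t_0$ such that $e_t+2\|w_t\|\le(1-\gamma)\epsilon$ for $t\ge t_0$. Let

$$M_t=\max\{\|Y_t\|,\epsilon\},\qquad B_t=\gamma M_t+(1-\gamma)\epsilon,$$

so that $\epsilon\le B_t\le M_t$. For $t\ge t_0$, Equation 4 gives

$$|Y_{t+1}(x)|\le(1-\alpha_t(x))|Y_t(x)|+\alpha_t(x)B_t\le M_t. \tag{5}$$

Hence $M_t$ and $B_t$ are nonincreasing from $t_0$ on. Let $M=\lim_t M_t$.

Fix $n\ge t_0$. For $t\ge n$ we have $B_t\le B_n$, so Equation 5 gives

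$$|Y_{t+1}(x)|-B_n\le(1-\alpha_t(x))\,\big(|Y_t(x)|-B_n\big). \tag{6}$$

Since $\sum_t\alpha_t(x)=\infty$, the product $\prod_{t\ge n}(1-\alpha_t(x))$ is zero. Thus $\limsup_t|Y_t(x)|\le B_n$ for each of the finitely many $x$. Together with $\epsilon\le B_n$, this yields $M\le B_n$. Letting $n\to\infty$ gives $M\le\gamma M+(1-\gamma)\epsilon$, that is, $M\le\epsilon$. As $\epsilon$ was arbitrary, $Y_t\to0$. ∎

It remains to write the SARSA(0) error in this form.

**THEOREM 1** (Singh et al., 2000) *Let SARSA(0) be run in a finite MDP with a learning policy that is GLIE, or merely satisfies Equation 3. Assume that:*

1. *W.p.1, $0\le\alpha_t(x)\le1$, $\sum_t\alpha_t(x)=\infty$, and $\sum_t\alpha_t^2(x)<\infty$ for every $x\in S\times A$.*
2. *Every reward $r(s,a)$ has finite variance.*

*Then, w.p.1, $Q_t\to Q^*$ and $\pi_t(a|s)\to0$ whenever $a$ is not optimal in $s$. Thus $\pi_t$ converges to the set of optimal policies, and to the optimal policy $\pi^*$ if there is only one.*

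**Proof:** Let $\Delta_t=Q_t-Q^*$ and $D=2\|Q^*\|$. Define the capped gap of the next action, and an associated function of a table $Q$, by

$$c_t=\min\{g_t(s_{t+1},a_{t+1}),\,D\},\qquad \phi_t(Q)=\min\Big\{\max_bQ(s_{t+1},b),\;Q(s_{t+1},a_{t+1})+D\Big\}. \tag{7}$$

Then

$$\phi_t(Q_t)=Q_t(s_{t+1},a_{t+1})+c_t,\qquad \phi_t(Q^*)=V^*(s_{t+1}),\qquad |\phi_t(Q_t)-\phi_t(Q^*)|\le\|\Delta_t\|. \tag{8}$$

The first relation follows from the definition of the gap. The second holds because $Q^*(s,a)+D\ge V^*(s)$ for all $s$ and $a$. The third holds because maxima and minima are non-expansions in the maximum norm.

Let $\bar c_t=E\{c_t|\mathcal H_t\}\in[0,D]$. For every $\delta>0$,

$$\bar c_t\le\delta+D\max_s\sum_{a:\,g_t(s,a)>\delta}\pi_t(a|s),$$

so $\bar c_t\to0$ w.p.1 by Equation 3. Now set

$$\begin{aligned}
\xi_t&=\big[r_t+\gamma V^*(s_{t+1})-Q^*(x_t)\big]-\gamma\big[c_t-\bar c_t\big],\\
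d_t&=\gamma\big[\phi_t(Q_t)-\phi_t(Q^*)\big]-\gamma\bar c_t.
\end{aligned}$$

By Equation 8,

$$\xi_t+d_t=r_t+\gamma Q_t(s_{t+1},a_{t+1})-Q^*(x_t).$$

Since $\alpha_t(x)=0$ for $x\ne x_t$, subtracting $Q^*(x)$ from Equation 2 gives the recursion of Lemma 1.

Both brackets in $\xi_t$ are $\mathcal F_{t+1}$-measurable and have mean zero given $\mathcal F_t$: the first by Equation 1, and the second because $\mathcal F_t\subseteq\mathcal H_t$. Also $|\xi_t|\le|r_t|+2D$, so $E\{\xi_t^2|\mathcal F_t\}$ is bounded by a constant. Finally, $|d_t|\le\gamma\|\Delta_t\|+\gamma\bar c_t$ by Equation 8. Lemma 1 gives $Q_t\to Q^*$ w.p.1.

If $a$ is not optimal in $s$, then $g_t(s,a)\to V^*(s)-Q^*(s,a)>0$. Equation 3, with $\delta$ equal to half of this limit, gives $\pi_t(a|s)\to0$. ∎

Note the role of the cap. With $D=\infty$, the term $c_t$ is the full difference between the next-state values used by Q-learning and by SARSA(0). Controlling it requires a bound on $Q_t$, which is why the original proof needs its two auxiliary processes. Equation 8 shows that any part of the gap above $D$ is already covered by the error $\|\Delta_t\|$, with no increase in the contraction factor.

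When several actions are optimal, convergence of $\pi_t$ has to be understood as convergence to the set of optimal policies. Appendix A shows that the hypotheses do not force a single limit.

### 3.2. Convergence under RRR Learning Policies

Let $Q^{(i)}(s)$ be the $i$th largest entry of $Q(s,\cdot)$. This quantity is monotone in $Q$, and adding a constant to $Q$ adds the same constant to it. Therefore

$$|Q^{(i)}(s)-\tilde Q^{(i)}(s)|\le\|Q-\tilde Q\| \tag{9}$$

for any two tables, a fact also used by Szepesvári and Littman (1996) and Singh et al. (2000). By the contraction mapping theorem, there is a unique $\bar Q$ with

$$\bar Q(s,a)=R(s,a)+\gamma\sum_{s'}P^a_{ss'}\bar V(s'),\qquad \bar V(s)=\sum_iT(i)\,\bar Q^{(i)}(s). \tag{10}$$

**THEOREM 2** (Singh et al., 2000) *Let SARSA(0) be run in a finite MDP with an RRR learning policy, under conditions 1 and 2 of Theorem 1. Then, w.p.1, $Q_t\to\bar Q$ and $\rho_t$ sorts $\bar Q$ for all large $t$.*

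**Proof:** Given $\mathcal H_t$, the rank $i_t=\rho_t(s_{t+1},a_{t+1})$ has distribution $T$. Moreover, $Q_t(s_{t+1},a_{t+1})=Q_t^{(i_t)}(s_{t+1})$. Hence $\Delta_t=Q_t-\bar Q$ obeys the recursion of Lemma 1 with

$$\xi_t=r_t+\gamma\bar Q^{(i_t)}(s_{t+1})-\bar Q(x_t),\qquad d_t=\gamma\big[Q_t^{(i_t)}(s_{t+1})-\bar Q^{(i_t)}(s_{t+1})\big].$$

Equation 10 gives $E\{\xi_t|\mathcal F_t\}=0$, and clearly $|\xi_t|\le|r_t|+2\|\bar Q\|$. Equation 9 gives $|d_t|\le\gamma\|\Delta_t\|$. Thus $Q_t\to\bar Q$ w.p.1. Each of the finitely many strict inequalities between entries of $\bar Q$ eventually holds for $Q_t$, and from then on $\rho_t$ sorts $\bar Q$. ∎

The behavior reached in Theorem 2 is the best that the constraint $T$ allows. We include the argument for completeness. It is essentially the original one, without the auxiliary MDP.

**THEOREM 3** (Singh et al., 2000) *If a ranking sorts $\bar Q$, then its restricted policy has the largest value in every state among all restricted policies.*

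**Proof:** For any ranking $\rho$, the value $V^\rho$ of its restricted policy is the fixed point of the monotone contraction

$$(L_\rho V)(s)=\sum_aT(\rho(s,a))\Big[R(s,a)+\gamma\sum_{s'}P^a_{ss'}V(s')\Big].$$

By Equation 10 and the rearrangement inequality,

$$(L_\rho\bar V)(s)=\sum_aT(\rho(s,a))\,\bar Q(s,a)\le\bar V(s),$$

with equality if $\rho$ sorts $\bar Q$. Iterating $L_\rho$ gives $V^\rho\le\bar V$, again with equality if $\rho$ sorts $\bar Q$. ∎

## 4. Conclusion

We have proved the convergence of SARSA(0) under its original hypotheses from one decomposition of the update, one martingale series for each table entry, and one monotone sequence. The saving comes from using a contraction that holds along each sample path, where the original proof uses one that holds in expectation. For the same reason, Lemma 1 does not replace the general stochastic-approximation theorems for algorithms that contract only on average.

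## Appendix A. Remarks on GLIE Learning Policies

### A.1. Boltzmann and $\epsilon$-Greedy Exploration

Under $\epsilon$-greedy exploration with parameter $\epsilon_t(s)$, the sum in Equation 3 is at most $\epsilon_t(s)$. Under Boltzmann exploration, $\pi_t(a|s)$ is proportional to $e^{\beta_t(s)Q_t(s,a)}$ with $\beta_t(s)\ge0$, and the sum is at most $me^{-\beta_t(s)\delta}$. So Equation 3 holds whenever $\epsilon_t(s)\to0$ or $\beta_t(s)\to\infty$, respectively, for every $s$. This remains true when $Q^*$ has ties, although Boltzmann exploration may then keep choosing actions that are only nearly greedy.

### A.2. Ties among Optimal Actions

Take one state, two actions, zero rewards, and $Q_0=0$. Let the learning policy alternate deterministically between the actions, with learning rate $1/n$ on the $n$th use of each. Then $Q_t=0$ for all $t$, so every choice is greedy and all the hypotheses of Theorem 1 hold. Each $\pi_t$ is optimal, but the sequence $\pi_t$ has no limit.
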